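\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE\bf Global convergence of limit-cycle-based formation control for double-integrator agents under an explicit gain condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the limit-cycle-based controller of Wang, Xia, Sun, Fan and Xie, which steers $N$ double-integrator agents to prescribed radii and angular spacings around a target, with a prescribed angular velocity $\Omega$. Its stability was originally proved locally and for $N=1$. We treat every $N$ and every admissible formation, with angles followed continuously in time. For all gains, the formation is exponentially stable and has an explicit region of attraction. Under an explicit gain condition that leaves the coupling gains free, it is reached from every initial state with no agent on the target if the controller's exponent satisfies $\sigma\le-2$, and from almost every such state if $-2<\sigma\le-1$. The unmodified controller can meet the condition whenever $0\le\Omega\le1$. If its damping coefficient is adjustable, the condition can be met for every $\Omega$. Convergence from every initial state fails for all $\sigma>-2$, and can fail for $\sigma=-2$ without the gain condition.
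\end{abstract}

\section{Introduction}\label{se:introduction}

Escorting, monitoring and enclosing tasks require a team of robots to hold a pattern around a target using relative measurements \cite{OhPaAh15}. The robots may start far from the pattern, so one needs to know from which initial states a distributed controller succeeds.

Much is known for kinematic agents. Arbitrary spacings on a circle were obtained in \cite{WaXiCa13}, and limit-cycle oscillators were used to form circles in the plane in \cite{WaXi17}. Encirclement in cylindrical coordinates was treated in \cite{FrStOr16}, and global convergence of single integrators to general formations was proved in \cite{WaLi19}. Recent work includes an almost globally convergent reference generator for encirclement \cite{CaGu26} and a local formation guarantee for nonholonomic agents on unequal orbits \cite{Si26}.

For double integrators, Wang, Xia, Sun, Fan and Xie \cite{Wa18} combined a limit-cycle \emph{converging part} with a \emph{layout part} that couples neighbors. Their main theorem concerns $N=1$: the desired motion is locally stable, and rest at the target is unstable when $\sigma=0$. They left the coupled system open. The sequel \cite{WaXiXi20} also considers collision avoidance; to our knowledge, its convergence analysis is for agents evenly spaced on one circle. We know of no global result for the coupled system of \cite{Wa18}. In contrast to \cite{WaLi19}, its angles do not form a closed subsystem, because radial motion changes the angular velocities.

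This paper gives such a result. For every $N$ and every admissible formation we prove the following.
\begin{itemize}
\item For all gains, the formation is exponentially stable, with an explicit region of attraction and an exact criterion for convergence (Proposition \ref{pro:local}, Theorem \ref{th:criterion}).
\item For all gains, a single agent converges from almost every initial state, and from every state off the target if $\sigma\le-2$. This extends to weakly coupled agents, on compact sets of such states (Theorem \ref{th:single}).
\item Under the gain condition (\ref{eq:gain}), the team converges from every state off the target if $\sigma\le-2$, and from almost every one if $-2<\sigma\le-1$. The coupling gains are arbitrary (Theorem \ref{th:main}, the main result).
\end{itemize}

The key step is an energy identity in log-polar coordinates. The energy decreases unless some agent approaches the target faster than a fixed exponential rate. A scalar comparison argument then shows that each agent eventually respects this rate, whatever its neighbors do. Logarithmic lengths and lifted angles are also used, for gradient laws on trees, in \cite{Lift26}.

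Section \ref{se:problem} states the problem and Section \ref{se:main} contains the analysis. Section \ref{se:examples} gives examples and counterexamples, and Section \ref{se:conclusions} concludes.

\section{Problem formulation}\label{se:problem}

We use the setting of \cite{Wa18} and identify the plane with $\mathbb C$, with imaginary unit $\jj$. The agents $i\in\mathcal V=\{1,\dots,N\}$ and the target obey
\begin{equation}\label{eq:plant}
\ddot{\mathbf p}_i=\mathbf u_i,\qquad \ddot{\mathbf p}_0=\mathbf a_0 .
\end{equation}
The neighbors of agent $i$ are $i^\pm=i\pm1$ modulo $N$. Write
\[
z_i=\mathbf p_i-\mathbf p_0=\rho_i\ee^{\jj\alpha_i},\qquad\rho_i>0,
\]
with $\alpha_i(t)\in\mathbb R$ continuous. The angular distances are
\[
\hat\alpha_i=\alpha_{i+1}-\alpha_i\ \ (i<N),\qquad \hat\alpha_N=\alpha_1+2\pi-\alpha_N .
\]
Thus $\hat\alpha_i$ is not reset when one agent overtakes another. This convention is explicit in \cite{WaLi19}. It is implicit in \cite{Wa18}, where $\sum_i\hat\alpha_i=2\pi$ and $\dot{\hat\alpha}_i=\dot\alpha_{i^+}-\dot\alpha_i$ are used at all times.

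The state $(\rho_i,\alpha_i,\dot z_i)_{i\in\mathcal V}$ ranges over
\[
\mathcal X=\big((0,\infty)\times\mathbb R\times\mathbb C\big)^N .
\]
Volume and ``almost every'' refer to the measure on $\mathcal X$ that is Lebesgue measure in the local coordinates $(z_i,\dot z_i)$. In \cite{Wa18} the agents are labeled so that $\hat\alpha_i(0)\ge0$. Our convergence results do not need this, and our counterexamples satisfy it.

A formation consists of radii $R_i$, spacings $d_i$ and an angular velocity $\Omega\in\mathbb R$. It is \emph{admissible} if $R_i>0$, $d_i>0$ and $\sum_id_i=2\pi$, which we assume throughout.

\begin{definition}[Achieving the formation]
A solution \emph{achieves the formation} if it exists in $\mathcal X$ for all $t\ge0$ and, for every $i$, the errors
\[
\rho_i-R_i,\qquad\dot\rho_i,\qquad\dot\alpha_i-\Omega,\qquad\hat\alpha_i-d_i
\]
tend to zero exponentially.
\end{definition}

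Along such a solution no agent meets the target, and $|\dot z_i|\to R_i|\Omega|$. Hence both objectives of \cite{Wa18}, target circling and distribution adjustment, are met.

\section{Main results}\label{se:main}

We first put the closed loop in log-polar form, and then study its equilibrium and its convergence.

\subsection{Limit-cycle-based control law}

Consider
\begin{equation}\label{eq:control}
\mathbf u_i=(E_i+\jj\Gamma_i)z_i+(-c+\jj)\dot z_i+\mathbf a_0,
\end{equation}
where
\begin{align*}
E_i&=-\mu(\rho_i-R_i)\rho_i^\sigma-\Omega(\Omega-1),\qquad\Gamma_i=c\Omega+f_i,\\
f_i&=\frac{d_{i^-}(\lambda_1\hat\alpha_i+\lambda_2\dot{\hat\alpha}_i)-d_i(\lambda_1\hat\alpha_{i^-}+\lambda_2\dot{\hat\alpha}_{i^-})}{d_i+d_{i^-}},
\end{align*}
with $c,\mu,\lambda_1,\lambda_2>0$ and $\sigma\in\mathbb R$. \textbf{For $c=1$ this is exactly the controller of \cite{Wa18}.} The damping coefficient $c$ requires no further measurement. For $N=1$ we have $f_1=0$.

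Set $a=\Omega-\frac12$, $\kappa_i=\mu R_i^{\sigma+1}$, and
\begin{gather*}
s_i=\ln(\rho_i/R_i),\quad r_i=\dot s_i,\quad w_i=\dot\alpha_i-\Omega,\\
\zeta_i=r_i+\jj w_i,\qquad e_i=\hat\alpha_i-d_i,\\
g_i=g_i(s_i)=\kappa_i(\ee^{s_i}-1)\ee^{\sigma s_i}=\mu(\rho_i-R_i)\rho_i^\sigma .
\end{gather*}
Then $\dot z_i/z_i=\zeta_i+\jj\Omega$ and $\ddot z_i/z_i=\dot\zeta_i+(\zeta_i+\jj\Omega)^2$. The closed loop becomes
\begin{equation}\label{eq:sys}
\begin{cases}
\dot\zeta_i=-\zeta_i^2-(c+2\jj a)\zeta_i-g_i+\jj f_i,\\
\dot s_i=r_i,\qquad\dot e_i=w_{i^+}-w_i,
\end{cases}
\end{equation}
on the subspace $\sum_ie_i=0$. With $\varpi_i=1/d_i+1/d_{i^-}$,
\begin{equation}\label{eq:f}
\varpi_if_i=\frac{\lambda_1e_i+\lambda_2\dot e_i}{d_i}-\frac{\lambda_1e_{i^-}+\lambda_2\dot e_{i^-}}{d_{i^-}} .
\end{equation}
In particular, $\sum_i\varpi_if_i=0$.

We need two other forms of the dynamics. With $\eta_i=r_i+c/2$, $\nu_i=w_i+a$ and $\Delta=c^2/4-a^2$,
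\begin{equation}\label{eq:riccati}
\begin{cases}
\dot\eta_i=\nu_i^2-\eta_i^2+\Delta-g_i,\\
\dot\nu_i=-2\eta_i\nu_i+ca+f_i .
\end{cases}
\end{equation}
The first equation is equivalent to
\begin{equation}\label{eq:radial}
\ddot\rho_i+c\dot\rho_i=\rho_i(\nu_i^2-a^2-g_i).
\end{equation}
In the rotating frame, $q_i=z_i\ee^{-\jj\Omega t}$ satisfies $\dot q_i=\zeta_iq_i$ and
\begin{equation}\label{eq:q}
\ddot q_i+(c+2\jj a)\dot q_i+g_iq_i=\jj f_iq_i .
\end{equation}
Define
\[
H_i=\tfrac12|\dot q_i|^2+G_i(\rho_i),\quad
G_i(\rho)=\mu\!\int_{R_i}^\rho\!(y-R_i)y^{\sigma+1}dy .
\]
Then $G_i\ge0$, and $G_i(\rho)\to\infty$ as $\rho\to0$ exactly when $\sigma\le-2$. As in classical mechanics, the gyroscopic term does no work:
\begin{equation}\label{eq:H}
\dot H_i=-c|\dot q_i|^2+f_i\re(\jj q_i\overline{\dot q_i}).
\end{equation}
The maximal forward interval of a solution in $\mathcal X$ is denoted by $[0,T)$.

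\subsection{Analysis of equilibrium}

Let $U_i(s)=\int_0^sg_i(y)\,dy\ge0$ and
\begin{equation}\label{eq:V}
V=\sum_i\varpi_i\Big(\tfrac12|\zeta_i|^2+U_i(s_i)\Big)+\frac{\lambda_1}2\sum_i\frac{e_i^2}{d_i}.
\end{equation}

\begin{lemma}\label{le:energy}
Along every solution,
\begin{equation}\label{eq:Vdot}
\dot V=-\sum_i\varpi_i(c+r_i)|\zeta_i|^2-\lambda_2\sum_i\frac{\dot e_i^2}{d_i}.
\end{equation}
\end{lemma}
\begin{proof}
Multiply the first equation of (\ref{eq:sys}) by $\bar\zeta_i$ and take real parts:
\[
\frac d{dt}\big(\tfrac12|\zeta_i|^2+U_i\big)=-(c+r_i)|\zeta_i|^2+f_iw_i .
\]
By (\ref{eq:f}) and summation by parts on the ring,
\[
\sum_i\varpi_if_iw_i=-\sum_i(\lambda_1e_i+\lambda_2\dot e_i)\dot e_i/d_i .
\]
These two identities give (\ref{eq:Vdot}).
\end{proof}

\begin{proposition}\label{pro:local}
For all $N$ and all gains, the origin is the only equilibrium of (\ref{eq:sys}), and it is locally exponentially stable.
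\end{proposition}
\begin{proof}
At an equilibrium, $r=0$ and all $w_i$ equal some $w$, so $f_i=cw$. Since $\sum_i\varpi_if_i=0$, we get $w=0$ and $f=0$, and then $g_i=0$ and $s=0$. By (\ref{eq:f}) the ratios $e_i/d_i$ coincide, and $\sum_ie_i=0$ gives $e=0$.

The linearization is obtained by deleting $\zeta_i^2$ and replacing $g_i$ by $\kappa_is_i$. Let $V_2$ be (\ref{eq:V}) with $\kappa_is_i^2/2$ in place of $U_i$. It is positive definite, and the computation above gives $\dot V_2\le-c\sum_i\varpi_i|\zeta_i|^2$ along the linearization. If $\zeta\equiv0$, then $s=0$ and $f=0$, and hence $e=0$. By LaSalle's principle \cite{Kh02}, the linearization is Hurwitz.
\end{proof}

\subsection{Analysis of convergence}

Identity (\ref{eq:Vdot}) reduces convergence to a one-sided bound on the rates $r_i=\dot\rho_i/\rho_i$.

\begin{theorem}\label{th:criterion}
For all $N$ and all gains, a solution achieves the formation if and only if
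\begin{equation}\label{eq:criterion}
\liminf_{t\to T}r_i(t)>-c\qquad\text{for all }i\in\mathcal V.
\end{equation}
This holds in particular if, at some time,
\begin{equation}\label{eq:basin}
V<\tfrac12c^2\min_i\varpi_i .
\end{equation}
\end{theorem}
\begin{proof}
Necessity is clear. For sufficiency, suppose that $c+r_i\ge\delta>0$ on $[t_0,T)$ for all $i$. The sublevel sets of $V$ need not be compact, so we argue directly.

\emph{Step 1: the velocity and spacing errors vanish.} By Lemma \ref{le:energy}, $\zeta$, $e$ and $U_i(s_i)$ are bounded, and $\int_{t_0}^T|\zeta_i|^2dt<\infty$. Hence $s_i$ and $\alpha_i$ grow at most linearly, and $T=\infty$.

The bound on $U_i$ bounds $s_i$ from below if $\sigma\le0$, and from above if $\sigma\ge-1$. In every case $g_i(s_i)$ and $g_i'(s_i)$ are therefore bounded. By (\ref{eq:sys}) and its time derivative, so are $\dot\zeta$ and $\ddot\zeta$. Barbalat's lemma \cite{Kh02}, applied twice, gives $\zeta\to0$ and $\dot\zeta\to0$. Thus $g_i\to0$ and $f_i\to0$. Since $\dot e\to0$, (\ref{eq:f}) and $\sum_ie_i=0$ give $e\to0$.

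\emph{Step 2: the radii converge.} As $g_i(s_i)\to0$, one of three cases holds for each $i$: $s_i\to0$; $\sigma<-1$ and $s_i\to+\infty$; or $\sigma>0$ and $s_i\to-\infty$.

Let $\theta_i=\int_{t_0}^tw_i$, and let $\bar s,\bar\theta$ be the averages of $s_i,\theta_i$ with weights $\varpi_i$. Since $e$ is bounded, so is $\theta_i-\bar\theta$. Integrate the first equation of (\ref{eq:sys}), using that $\zeta_i^2$ is integrable. The real part and the averaged imaginary part give
\[
cs_i-2a\theta_i+\int_{t_0}^tg_i=O(1),\qquad c\bar\theta+2a\bar s=O(1).
\]
Therefore
\begin{equation}\label{eq:balance}
cs_i+\frac{4a^2}c\,\bar s+\int_{t_0}^tg_i=O(1).
\end{equation}
If $\sigma<-1$ and $s_i\to+\infty$, then $\bar s$ is bounded below and $g_i$ is eventually positive, which contradicts (\ref{eq:balance}). If $\sigma>0$ and $s_i\to-\infty$, then $\bar s$ is bounded above and $g_i$ is eventually negative, again a contradiction. So $s\to0$, and the convergence is exponential by Proposition \ref{pro:local}.

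Finally, $r_i^2\le2V/\varpi_i$. Hence $V$ is nonincreasing while (\ref{eq:basin}) holds. So (\ref{eq:basin}) persists, and each $|r_i|$ stays below a constant smaller than $c$.
\end{proof}

Next we examine how a solution can cease to exist. The following volume argument follows the idea used for collisions in celestial mechanics \cite{Sa71}.

\begin{lemma}\label{le:null}
If $T<\infty$ and all $\alpha_i,z_i,\dot z_i$ are bounded on $[0,T)$, then $\rho_i\to0$ as $t\to T$ for some $i$. The initial states of such solutions form a null set. For $N=1$, the bound on $\alpha_1$ is not needed.
\end{lemma}
\begin{proof}
Each $\rho_i$ is Lipschitz and so has a limit at $T$. If all the limits were positive, the solution would stay in a compact subset of $\mathcal X$ and could be continued.

In the coordinates $(z_i,\dot z_i)$, the term $(-c+\jj)\dot z_i$ contributes $-2c$ to the divergence of the vector field. For $N\ge2$, $f_i$ depends on $\dot z_i$ only through $-\lambda_2\dot\alpha_i=-\lambda_2\langle\jj z_i,\dot z_i\rangle/\rho_i^2$, so $\jj f_iz_i$ contributes $-\lambda_2$. The flow thus multiplies volume by $\ee^{-Dt}$, where $D=N(2c+\lambda_2)$ for $N\ge2$ and $D=2c$ for $N=1$.

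Let $B_n$ be the set of initial states with $T\le n$ and $|\alpha_i|,|z_i|,|\dot z_i|\le n$ on $[0,T)$. Fix $\varepsilon\in(0,1)$. At the last multiple of $\varepsilon$ before $T$, such a solution obeys these bounds and has $\min_i\rho_i\le n\varepsilon$. These conditions define a set of volume $O(\varepsilon^2)$. So $B_n$ is covered by at most $n/\varepsilon+1$ preimages of that set, each of volume $O(\ee^{Dn}\varepsilon^2)$. Letting $\varepsilon\to0$ shows that every $B_n$ is null. For $N=1$, argue with $\alpha_1$ modulo $2\pi$.
\end{proof}

This already gives a global form of the theorem of \cite{Wa18}.

\begin{theorem}\label{th:single}
Fix any $c,\mu>0$ and $\sigma,\Omega\in\mathbb R$.

i) For $N=1$, the formation is achieved from an open set of initial states of full measure. This set is $\mathcal X$ if $\sigma\le-2$.

ii) For $N\ge2$, let $\mathcal B\subset\mathcal X$ be the product of the sets in i) for the radii $R_1,\dots,R_N$. For each compact $\mathcal K\subset\mathcal B$ there is $\lambda^*>0$ such that the formation is achieved from all of $\mathcal K$ whenever $0<\lambda_1,\lambda_2<\lambda^*$.
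\end{theorem}
\begin{proof}
i) Drop the index. By (\ref{eq:H}), $\dot H=-c|\dot q|^2$, so $G(\rho)$ is bounded and $|\dot q|\le C$. By (\ref{eq:q}), $W=\dot q+(c+2\jj a)q$ satisfies
\[
\tfrac d{dt}\tfrac12|W|^2=-g\rho(\dot\rho+c\rho).
\]
The right side is nonpositive when $\rho\ge\max(R,C/c)$, and hence whenever $|W|$ is large. So $W$ and $q$ are bounded. By Lemma \ref{le:null}, $T<\infty$ occurs only on a null set, and never if $\sigma\le-2$.

Suppose that $T=\infty$ and $\rho\not\to0$, the latter being automatic if $\sigma\le-2$. Then $(q,\dot q)$ has an $\omega$-limit point with $q\ne0$. Along the solution through this point $H$ is constant, so $\dot q=0$ and $\rho=R$ there. Hence $V\to0$ along a sequence of times, and Theorem \ref{th:criterion} applies.

It remains to consider $T=\infty$, $\rho\to0$ and $\sigma>-2$. Since $\dot q$ is square integrable, $J=H-G(0)$ decreases to $0$. Once $\rho<R$ we have $G(\rho)\le G(0)$, so $J\le\frac12|\dot q|^2$ and $\dot J\le-2cJ$. Thus
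\[
c\int_t^\infty|\dot q|^2=J(t)=O(\ee^{-2ct}).
\]
The Cauchy--Schwarz inequality on unit intervals gives $\rho(t)\le\int_t^\infty|\dot q|=O(\ee^{-ct})$. Moreover,
\[
\tfrac12|\dot q|^2=J+G(0)-G(\rho)=O(\ee^{-2ct}+\ee^{-(\sigma+2)ct}).
\]
Consider the initial states for which these two bounds hold with constant $n$ for all $t\ge n$. Their image at time $t$ in $(q,\dot q)$-space has volume $o(\ee^{-2ct})$, while the flow multiplies volume by $\ee^{-2ct}$. They therefore form a null set for each $n$.

Openness follows from (\ref{eq:basin}) and continuous dependence.

ii) Take a state in $\mathcal K$ and set $\lambda_1=\lambda_2=0$. The agents decouple, so (\ref{eq:basin}) holds at some finite time by i). By continuous dependence it also holds for nearby initial states and small $\lambda_1,\lambda_2$. Cover $\mathcal K$ by finitely many such neighborhoods and apply Theorem \ref{th:criterion}.
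\end{proof}

We now remove the restriction to weak coupling. An agent passing close to the target can have a very large angular velocity, which enters the inputs of its neighbors. A regularized Pr\"ufer angle shows that the accumulated effect is finite.

\begin{lemma}\label{le:complete}
Let $\sigma\le-1$, with all other gains arbitrary. Then $T=\infty$ for almost every initial state, and for every initial state if $\sigma\le-2$.
\end{lemma}
\begin{proof}
Since $\sigma\le-1$, we have $g_i\le\kappa_i$. Put
\[
K=2\lambda_2,\quad n_i=\sqrt{K^2+\nu_i^2},\quad\Phi_i=\arg(\eta_i+\jj n_i),
\]
so that $\Phi_i\in(0,\pi)$. Omitting the index, (\ref{eq:riccati}) gives
\begin{align*}
\dot\Phi&=\frac{\eta\dot n-n\dot\eta}{\eta^2+n^2}
=-n+\frac{K^2(2\eta^2+n^2)}{n(\eta^2+n^2)}\\
&\qquad\qquad+\frac{\eta\nu(ca+f)}{n(\eta^2+n^2)}+\frac{n(g-\Delta)}{\eta^2+n^2}\\
&\le-|\nu|+2K+\frac{|ca+f|}{2K}+\frac{\kappa+|\Delta|}K .
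\end{align*}
Hence $|w_i|\le-\dot\Phi_i+C+|f_i|/(4\lambda_2)$ for a constant $C$.

Let $I(t)=\max_i\int_0^t|w_i|$. Then $\int_0^t|\dot e_i|\le2I(t)$, and (\ref{eq:f}) gives
\[
\int_0^t|f_i|\le2\lambda_2I(t)+\lambda_1\int_0^t\big(\|e(0)\|_\infty+2I\big).
\]
Combining the two estimates,
\[
I(t)\le\pi+C't+\tfrac12I(t)+\frac{\lambda_1}{2\lambda_2}\int_0^tI .
\]

Suppose that $T<\infty$. By Gronwall's inequality $I$ is bounded on $[0,T)$. So each $\alpha_i$ is bounded and $\int_0^T|f_i|<\infty$. By (\ref{eq:H}), $\tilde H_i=H_i+\frac12|q_i|^2$ satisfies
\[
\dot{\tilde H}_i\le(1+|f_i|)|q_i||\dot q_i|\le(1+|f_i|)\tilde H_i .
\]
Thus $z_i$, $\dot z_i$ and $G_i(\rho_i)$ are bounded. By Lemma \ref{le:null}, the initial state lies in a null set and some $\rho_i\to0$. For $\sigma\le-2$ this contradicts the bound on $G_i$.
\end{proof}

For $\sigma\le-1$, put
\[
m=-\sigma-1,\qquad M=\sup_{y>0}(1-y)y^m=\frac{m^m}{(m+1)^{m+1}},
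\]
with $0^0=1$. The \emph{gain condition} is
\begin{equation}\label{eq:gain}
\begin{gathered}
|2\Omega-1|\le c\quad\text{and, for all }i\in\mathcal V,\\
\frac{4M\mu}{R_i^{m}}+(2\Omega-1)^2\le c^2\Big[1+\Big(\frac m{m+2}\Big)^{m+2}\Big].
\end{gathered}
\end{equation}
It does not involve $N$, the spacings, $\lambda_1$ or $\lambda_2$. Under it we construct a barrier curve in the $(s_i,r_i)$-plane, as in the phase-plane analysis of travelling fronts \cite{HaRo75}.

\begin{lemma}\label{le:barrier}
Let $\sigma\le-1$ and assume (\ref{eq:gain}). Along every solution with $T=\infty$, for all $i$ and all sufficiently large $t$,
\[
r_i(t)\ge-\frac{m+1}{m+2}\,c .
\]
\end{lemma}
\begin{proof}
Fix an agent and drop its index.

\emph{Step 1: $\eta(t_0)\ge0$ for some $t_0$.} Otherwise $\dot\rho<-c\rho/2$ at all times, so $\rho\to0$ and $\dot\rho+c\rho$ is bounded above. But (\ref{eq:radial}) gives
\[
\tfrac d{dt}(\dot\rho+c\rho)\ge\mu(R-\rho)\rho^{-m}-a^2\rho ,
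\]
and the right side eventually exceeds a positive constant. This is a contradiction.

\emph{Step 2: the barrier.} Let $y=R/\rho$, so that $g=\kappa(1-y)y^m$. Put $k=\max(0,\kappa-\Delta/M)$. Since $\Delta\ge0$, we have $0\le\kappa-k\le\Delta/M$, and (\ref{eq:riccati}) yields
\begin{equation}\label{eq:ineq}
\dot\eta\ge-\eta^2-k(1-y)y^m .
\end{equation}
Set
\[
\chi_*=\frac{cm}{2(m+2)},\quad b=(m+1)\chi_*,\quad\ell=\frac{m+2}{m+1}.
\]
Then $b+\chi_*=cm/2$ and $b(\ell-1)=\chi_*$. By (\ref{eq:gain}),
\[
k\le\frac{c^2}{4M}\Big(\frac m{m+2}\Big)^{m+2}=b\chi_*\ell^{-m}.
\]
If $k=0$, let $\chi=0$. Otherwise $m>0$, and we let
\[
\chi=(k/b)\min(y,\ell)^m .
\]
In both cases $0\le\chi\le\chi_*$. The function $h=\eta+\chi$ is locally Lipschitz in time, and $h(t_0)\ge0$.

\emph{Step 3: $h\ge0$ after $t_0$.} We claim that, almost everywhere on any interval where $h<0$,
\begin{equation}\label{eq:h}
\dot h\ge\chi^2-\eta^2=(\chi-\eta)h .
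\end{equation}
For $k=0$ this is (\ref{eq:ineq}). Let $k>0$. On such an interval $\eta<0$, so $\dot y=(c/2-\eta)y>cy/2$, and $y=\ell$ at most once.

Where $y<\ell$, we have $\dot\chi\ge cm\chi/2$ and $k(1-y)y^m\le b\chi$. Where $y>\ell$, we have $\dot\chi=0$ and $k(y-1)y^m\ge b(\ell-1)\chi$. In both cases (\ref{eq:ineq}) gives $\dot h\ge\chi_*\chi-\eta^2$, which proves (\ref{eq:h}).

Suppose that $h(t_1)=0$ and $h<0$ on $(t_1,t_2]$. By (\ref{eq:h}), $h\exp(-\int_{t_1}^t(\chi-\eta))$ is nondecreasing there, which is impossible. Hence $\eta\ge-\chi_*$ for $t\ge t_0$, that is, $r\ge-c(m+1)/(m+2)$.
\end{proof}

\begin{theorem}[Main result]\label{th:main}
Consider any $N\ge1$, any admissible formation and any $\lambda_1,\lambda_2>0$. Let $\sigma\le-1$ and assume (\ref{eq:gain}). Then system (\ref{eq:plant}) under (\ref{eq:control}) achieves the formation

i) from every initial state in $\mathcal X$, if $\sigma\le-2$;

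ii) from almost every initial state in $\mathcal X$, if $-2<\sigma\le-1$. From each exceptional state, some agent reaches the target in finite time.
\end{theorem}
\begin{proof}
By Lemma \ref{le:barrier}, every solution with $T=\infty$ satisfies (\ref{eq:criterion}), and so achieves the formation by Theorem \ref{th:criterion}. By Lemma \ref{le:complete} and its proof, $T<\infty$ is impossible in case i). In case ii) it occurs only on a null set, and then some $\rho_i\to0$.
\end{proof}

\section{Examples and counterexamples}\label{se:examples}

\subsection{Choice of gains}

For the unmodified controller ($c=1$) with $\sigma=-2$, condition (\ref{eq:gain}) reads
\[
0\le\Omega\le1,\qquad\mu\le\Big(4\Omega(1-\Omega)+\frac1{27}\Big)\min_iR_i .
\]
With $\sigma=-1$ it reads $\mu\le\Omega(1-\Omega)$. For any formation, any $\mu$ and any $\sigma\le-1$, it holds once $c$ is large enough.

The three formations simulated in \cite{Wa18} have $\Omega=-0.2$, $1$ and $0$. With $c=1$ and $\sigma=-2$, the second (radii $0.6$ and $1.5$) is achieved from every state if $\mu\le1/45$, and the third if $\mu\le\min_iR_i/27$. With the values $\mu=1$, $\sigma=-1$ used there, taking $c=2.5$ gives almost global convergence to all three. For $\mu=1$, $\sigma=-1$ and $c=1$, Theorems \ref{th:criterion} and \ref{th:single} apply but Theorem \ref{th:main} does not.

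\subsection{Limits of global convergence}

The threshold $\sigma=-2$ in Theorem \ref{th:main} is exact.

\begin{proposition}\label{pro:hit}
If $\sigma>-2$, then for every formation and all gains there is an initial state from which agent $1$ reaches the target in finite time.
\end{proposition}
\begin{proof}
Choose $k>\max(1,1/(\sigma+2))$. Write $\rho_1=|y|^k$ and $v=\dot\rho_1$, and change time by $dt=\rho_1d\tau$. By (\ref{eq:riccati}) and (\ref{eq:radial}),
\begin{align*}
y'&=yv/k,\\
v'&=-c\rho_1v+\rho_1^2(\nu_1^2-a^2)-\mu(\rho_1-R_1)\rho_1^{\sigma+2},\\
\nu_1'&=-2v\nu_1+\rho_1(ca+f_1-c\nu_1).
\end{align*}
The derivative of every other state variable is $\rho_1$ times a smooth function. This vector field is $C^1$ across $y=0$.

Any point with $(y,v,\nu_1)=(0,-1,0)$ is an equilibrium; choose one with $\hat\alpha=d$. Its Jacobian is $\operatorname{diag}(-1/k,0,2,0,\dots,0)$. It therefore has a one-dimensional stable manifold tangent to the $y$-axis \cite[Ch.~IX]{Ha64}. On the branch $y>0$, $\rho_1\to0$ exponentially in $\tau$, so the elapsed time $\int\rho_1d\tau$ is finite.
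\end{proof}

We do not claim that (\ref{eq:gain}) is optimal, but it cannot be deleted from Theorem \ref{th:main} i). We show this by applying classical averaging \cite{SaVeMu07} at a $1{:}2$ resonance.

\begin{proposition}\label{pro:periodic}
Let $N=2$, $d_1=d_2=\pi$, $R_1=R_2=1$, $c=1$, $\sigma=-2$ and $\lambda_2>0$. Put $\kappa=16/13$, $\beta=6/\sqrt{13}$ and
\[
\mu=\frac{\kappa}{\varepsilon^2},\qquad2\Omega-1=\frac\beta\varepsilon,\qquad\lambda_1=\frac{13}{2\varepsilon^2}.
\]
For all small $\varepsilon>0$, system (\ref{eq:sys}) has a nonconstant periodic solution along which $\hat\alpha_1,\hat\alpha_2>0$.
\end{proposition}
\begin{proof}
Let a prime denote the derivative in $\tau=t/\varepsilon$. Write $s_{1,2}=\varepsilon(Z\pm S)$, $e_1=-2\varepsilon\Theta$ and $w_{1,2}=Y\pm\Theta'$. Since $g_i(s)=\mu(s-\frac32s^2+O(s^3))$, system (\ref{eq:sys}) becomes, up to smooth $O(\varepsilon^2)$ terms,
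\begin{align*}
S''+\kappa S-\beta\Theta'&=\varepsilon F_S,& \Theta''+13\Theta+\beta S'&=\varepsilon F_\Theta,\\
Z''+\kappa Z-\beta Y&=\varepsilon F_Z,& Y'+\beta Z'&=\varepsilon F_Y,
\end{align*}
where
\begin{align*}
F_S&=-S'+2Y\Theta'-2Z'S'+3\kappa ZS,\\
F_\Theta&=-(1+2\lambda_2)\Theta'-2Z'\Theta'-2YS',\\
F_Z&=-Z'+Y^2+\Theta'^2-Z'^2-S'^2+\tfrac32\kappa(Z^2+S^2),\\
F_Y&=-Y-2Z'Y-2S'\Theta' .
\end{align*}
Write this as $X'=LX+\varepsilon F(X)+O(\varepsilon^2)$ in $\mathbb R^7$.

\emph{Step 1: linear modes.} The matrix $L$ is skew-adjoint for the inner product with squared norm
\[
S'^2+\kappa S^2+\Theta'^2+13\Theta^2+Z'^2+\kappa Z^2+Y^2 .
\]
The frequencies of its $(S,\Theta)$ block solve $\omega^4-17\omega^2+16=0$, so they are $1$ and $4$. Those of its $(Z,Y)$ block are $0$ and $\sqrt{\kappa+\beta^2}=2$. Hence $\ee^{2\pi L}$ is the identity.

Use modal amplitudes $A_0\in\mathbb R$ and $A_1,A_2,A_4\in\mathbb C$, on which $L$ acts by $A_n\mapsto\jj nA_n$. With $B=\beta/12$, modes $0$, $1$ and $2$ are
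\begin{gather*}
Z=\beta A_0,\qquad Y=\kappa A_0;\\
S=\re(A_1\ee^{\jj\tau}),\qquad\Theta=B\im(A_1\ee^{\jj\tau});\\
Z=\im(A_2\ee^{2\jj\tau}),\qquad Y=-\beta Z .
\end{gather*}

\emph{Step 2: averaging.} Let $\bar F(X)=\frac1{2\pi}\int_0^{2\pi}\ee^{-\tau L}F(\ee^{\tau L}X)\,d\tau$. Only resonant monomials that respect the symmetry $(S,\Theta)\mapsto(-S,-\Theta)$ survive. Along linear solutions, $Z'Y=-YY'/\beta$ and $S'\Theta'=S'(S''+\kappa S)/\beta$ have mean zero, so $\bar F_0$ has no quadratic part. Thus
\begin{align*}
\bar F_0&=-\gamma_0A_0,\qquad\bar F_4=(-\gamma_4+l_4A_0)A_4,\\
\bar F_1&=(-\gamma_1+l_1A_0)A_1+k_1\bar A_1A_2,\\
\bar F_2&=(-\gamma_2+l_2A_0)A_2+k_2A_1^2 ,
\end{align*}
with complex constants $l_n,k_n$. The $\gamma_n$ are real and positive, because the linear part of $F$ is self-adjoint, nonpositive, and nonzero on each mode.

To find $k_1$ and $k_2$, take $A_1=1$ and $A_0=A_4=0$. Pair the quadratic part of $\bar F$ with the mode-$1$ and mode-$2$ components of $X$. The results are fixed positive multiples of $\re(k_1A_2)$ and $\re(k_2\bar A_2)$. They also equal the time averages
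\begin{align*}
&\big\langle-2Z'(S'^2+\Theta'^2)+3\kappa ZSS'\big\rangle\\
&\qquad=(1-B^2-\tfrac34\kappa)\re A_2=\tfrac3{52}\re A_2,\\
&\big\langle Z'(\Theta'^2-S'^2+\tfrac32\kappa S^2)-2YS'\Theta'\big\rangle\\
&\qquad=\tfrac12(1+B^2+\tfrac32\kappa-\beta B)\re A_2=\tfrac{137}{104}\re A_2 .
\end{align*}
As $A_2\in\mathbb C$ is arbitrary, $k_1$ and $k_2$ are real and positive.

\emph{Step 3: continuation.} Let $\phi_\varepsilon$ be the flow. The map
\[
\big[\phi_\varepsilon(2\pi(1+\varepsilon\delta),X)-X\big]/(2\pi\varepsilon)
\]
extends smoothly to $\varepsilon=0$, where it equals $\delta LX+\bar F(X)$. Restrict $A_1$ to be real, leaving seven real unknowns including $\delta$. At $\varepsilon=0$ the map vanishes at
\[
\delta=A_0=A_4=0,\quad A_2=\frac{\gamma_1}{k_1},\quad A_1=\sqrt{\frac{\gamma_1\gamma_2}{k_1k_2}} .
\]
Its Jacobian there is block triangular. The diagonal blocks are $-\gamma_0$, $-\gamma_4I_2$, and
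\[
\begin{bmatrix}0&k_1A_1\\2k_2A_1&-\gamma_2\end{bmatrix},\qquad
\begin{bmatrix}A_1&k_1A_1\\2A_2&-\gamma_2\end{bmatrix},
\]
the last two in the variables $(A_1,\re A_2)$ and $(\delta,\im A_2)$. Their determinants are $-2\gamma_1\gamma_2$ and $-A_1(\gamma_2+2\gamma_1)$, both nonzero. The implicit function theorem gives a periodic solution for all small $\varepsilon$. It is nonconstant because $A_1\ne0$, and along it $\hat\alpha_i=\pi+O(\varepsilon)$.
\end{proof}

\section{Conclusions}\label{se:conclusions}

The controller of \cite{Wa18} stabilizes every admissible formation locally and exponentially, for any number of agents and any gains. Under condition (\ref{eq:gain}), the convergence is global for $\sigma\le-2$ and almost global for $-2<\sigma\le-1$. For coupled agents with $\sigma>-1$, or with gains violating (\ref{eq:gain}), we have obtained only an explicit region of attraction, a convergence criterion and a weak-coupling result. Whether almost global convergence holds in those cases remains open. Collisions between agents have not been addressed.

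\begin{thebibliography}{99}

\bibitem{OhPaAh15} K.-K. Oh, M.-C. Park and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol. 53, pp. 424--440, 2015.

\bibitem{WaXiCa13} C. Wang, G. Xie and M. Cao, ``Forming circle formations of anonymous mobile agents with order preservation,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 12, pp. 3248--3254, 2013.

\bibitem{WaXi17} C. Wang and G. Xie, ``Limit-cycle-based decoupled design of circle formation control with collision avoidance for anonymous agents in a plane,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 12, pp. 6560--6567, 2017.

\bibitem{FrStOr16} A. Franchi, P. Stegagno and G. Oriolo, ``Decentralized multi-robot encirclement of a 3D target with guaranteed collision avoidance,'' arXiv:1307.7170.

\bibitem{WaLi19} C. Wang, S. Li, W. Xia, J. Sun and G. Xie, ``Formation control for multiple agents with local measurements: continuous-time and sampled-data-based cases,'' arXiv:1909.04819.

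\bibitem{CaGu26} F. S. Cavalheiro and B. J. Guerreiro, ``Hierarchical nonlinear control for swarm encirclement around a moving target UAV,'' arXiv:2611.12684.

\bibitem{Si26} S. Singh, A. Singh, A. Tiwari, L. Bri\~n\'on-Arranz and K. Fujisawa, ``Safe circumnavigation on heterogeneous orbits: a range-only HOCBF-QP framework for nonholonomic multi-agent systems,'' arXiv:2611.09112.

\bibitem{Wa18} C. Wang, W. Xia, J. Sun, R. Fan and G. Xie, ``General formation control for multi-agent systems with double-integrator dynamics,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018, pp. 918--923; arXiv:1809.06002.

\bibitem{WaXiXi20} C. Wang, W. Xia and G. Xie, ``Limit-cycle-based design of formation control for mobile agents,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 8, 2020.

\bibitem{Lift26} ``Planar formation control on trees is convex in lifted coordinates,'' arXiv:2612.21932.

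\bibitem{Kh02} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{Sa71} D. G. Saari, ``Improbability of collisions in Newtonian gravitational systems,'' \emph{Trans. Amer. Math. Soc.}, vol. 162, pp. 267--271, 1971.

\bibitem{HaRo75} K. P. Hadeler and F. Rothe, ``Travelling fronts in nonlinear diffusion equations,'' \emph{J. Math. Biol.}, vol. 2, pp. 251--263, 1975.

\bibitem{Ha64} P. Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{SaVeMu07} J. A. Sanders, F. Verhulst and J. Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. Springer, 2007.

\end{thebibliography}

\end{document}
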